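# On the radius of maximal aggregation of elongated clusters: sharp model-free bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The radius of maximal aggregation $r_a$, at which Besag's function $L(r)-r$ peaks, is widely read as a cluster size in nanoscale imaging. The known lower bounds for it are computed one isotropic model at a time. Here we bound $r_a$, for the theoretical $L$-function, over all planar Neyman–Scott processes with a log-concave cluster density. This class includes every Gaussian and every uniformly filled convex cluster.

For clusters of effective width $w$, length $\ell$ and intensity $\kappa$, we prove that $r_a\ge R\,(1-C\sqrt{R/\ell})$, where $C$ is an absolute constant and $R>0$ solves
$$R^3=\frac{18}{125}\,w^2\ell+\frac{R}{2\pi\kappa}.$$
One explicit comet-shaped family attains this bound as $R/\ell\to0$, so neither coefficient can be increased. For uniformly filled convex clusters, the best coefficient of $w^2\ell$ as $w/\ell\to 0$ is $1/3$. We also determine, up to absolute constants, the smallest and largest possible $r_a$ in the log-concave class for every $\kappa$ and $w\le\ell$. The lower bound fails if log-concavity is weakened to unimodality.

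## Introduction

Second-order statistics allow protein clusters to be studied without segmenting an image. A common summary is the position $r_a$ of the maximum of $L(r)-r$. Computing it requires no cluster model, but interpreting it does.

Kiskowski et al. (1) found by simulation that for disk clusters $r_a$ lies between the radius and the diameter. Lagache et al. (2) obtained a factor of 1.3 for disks and a normalized statistic. The closest earlier work is that of Shivanandan, Unnikrishnan and Radenovic (3). They derived an implicit equation for $r_a$ and, for unimodal pair-distance densities, a lower bound in terms of the distance distribution. They evaluated it for five isotropic models, finding for instance 1.29564 radii for disks and $2.24181\sigma$ for Gaussians. For an unknown model, they suggested taking the worst bound over a list of candidates.

Clusters need not be round, however, and the list may be infinite. Directional statistics have been developed for fibrous and anisotropic patterns (4, 5). Sharp inequalities are also known for the *mean* distance between two points of a convex body (6). To our knowledge, neither line of work locates the ordinary peak of $L(r)-r$ for elongated clusters of unknown shape.

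In this work, we carry out the worst-case analysis proposed in (3) over all log-concave densities. One might expect the best bound to be a multiple of the width, the length or the square root of the area. It is instead a multiple of $w^{2/3}\ell^{1/3}$. We first find the possible orders of magnitude of $r_a$. We then find the sharp constants and an extremal shape, in the limit of clusters that are long compared with both their width and $\kappa^{-1/2}$. Finally, we treat convex clusters and show that unimodality alone does not suffice.

## Materials and Methods

### Background definitions

Let parents form a planar Poisson process of intensity $\kappa$. Each parent has a Poisson number of offspring, displaced independently with density $f$. If $X,X'$ are independent with density $f$, then (3, 7)
$$K(r)=\pi r^2+\frac{H(r)}{\kappa},\qquad H(r)=\mathsf P(|X-X'|\le r),\qquad L(r)=\sqrt{K(r)/\pi}. \tag{1}$$
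The function $L(r)-r$ is continuous and positive, and tends to zero at $0$ and at $\infty$. Throughout, $r_a$ is **any** of its global maximizers.

Only Eq. 1 is used below, and it is unchanged if the clusters are rotated independently at random. With a general offspring count $S$, and a Poisson background leaving a clustered fraction $\beta$, it holds with $\kappa$ replaced by $\kappa(\mathsf ES)^2/(\beta^2\,\mathsf E[S(S-1)])$; see (3).

### Size parameters and cluster models

The density $f$ is *log-concave* if $\log f$ is concave, with the value $-\infty$ allowed. Take the $x$-axis along a principal axis of largest variance, and let $p(x)=\int f(x,y)\,dy$ be the longitudinal profile. Define the effective length $\ell$, the effective width $w$ and the profile modulus $\omega$ by
$$\frac1\ell=\int p^2,\qquad \frac1{w\ell}=\int f^2,\qquad \omega(r)=\frac\ell2\int\big(p(x+r)-p(x)\big)^2dx .$$
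For a rectangle, $\ell$ and $w$ are the side lengths. For any uniformly filled set, $w\ell$ is the area. Table 1 lists the models that will turn out to be extremal.

| Model | $w\ell\,f(x,y)$ | $\omega(r)$ |
|---|---|---|
| Rectangle | $1$ on $[0,\ell]\times[0,w]$ | $\min(r/\ell,1)$ |
| Gaussian | $2\exp(-2\pi x^2/\ell^2-2\pi y^2/w^2)$ | $1-e^{-\pi r^2/\ell^2}$ |
| Comet | $\frac52e^{-2x/\ell}\big(1-\frac{25y^2}{9w^2}\big)_+$ on $x\ge0$ | $1-e^{-2r/\ell}$ |

**Table 1.** Log-concave models with effective width $w$ and length $\ell\ge w$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. The constants implicit in $O(\cdot)$ and $\asymp$ are also absolute.

## Results

### Theoretical range of the radius of maximal aggregation

**Theorem 1.** *Let $f$ be log-concave.*

*(a) If $\pi\kappa\ell^2\ge1$, then $r_a\asymp r_0$, where $r_0$ is the unique positive solution of*
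$$\omega(r_0)=\frac{w^2}{r_0^2}+\frac1{\pi\kappa\ell\,r_0}. \tag{2}$$
*Moreover,*
$$c\big[(w^2\ell)^{1/3}+\kappa^{-1/2}\big]\le r_a\le C\big[(w\ell)^{1/2}+(\ell/\kappa)^{1/3}\big].$$
*Rectangles attain the lower order and Gaussians the upper order.*

*(b) If $\pi\kappa\ell^2<1$, then $c\ell\le r_a\le C\ell\log\big(e/(\pi\kappa\ell^2)\big)$. Rectangles attain the lower order and comets the upper order.*

*In particular, $r_a\ge c\,(w^2\ell)^{1/3}$ for every $\kappa>0$.*

Eq. 2 has a simple reading. For a long thin cluster, $L(r)-r$ has a broad plateau. The finite width and the square root in $L$ lower the plateau at small $r$. The variation of the profile, including its ends, lowers it at large $r$. The peak lies where these losses balance, so abrupt ends give an early peak and smooth ends a late one.

### The sharp lower bound

**Theorem 2.** *Let $f$ be log-concave, let $\kappa>0$, and let $R$ be the positive root of*
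$$R^3=\frac{18}{125}\,w^2\ell+\frac R{2\pi\kappa}.$$
*Then*
$$r_a\ge R\big(1-C\sqrt{R/\ell}\big).$$
*For comets with $R\le c\ell$, we have $|r_a/R-1|\le C\sqrt{R/\ell}$.*

Thus the comet asymptotically minimizes $r_a$ as $R/\ell\to0$, whatever the relative size of the two terms defining $R$.

### Case of convex clusters

**Theorem 3.** *Let $f$ be uniform on a planar convex body of area $A$, diameter $D$ and minimal width $B$. For every $\kappa>0$:*

*(a) $r_a>\frac12(AB)^{1/3}$.*

*(b) $r_a\ge R_c\big(1-C\sqrt{R_c/\ell}\big)$, where $R_c^3=w^2\ell/3\ge A^2/(3D)$.*

*(c) For rectangles, $|r_a/T-1|\le C\sqrt{T/\ell}$ whenever $T\le c\ell$, where $T$ is the positive root of $T^3=w^2\ell/3+T/(\pi\kappa)$.*

Letting $\kappa\to\infty$ and then $w/\ell\to0$ in (c) shows that the coefficient $1/3$ in (b) is optimal. Part (a) has no unspecified constant. For rectangular rods of 20 nm by 1 μm, it gives $r_a>36$ nm at every intensity.

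### Case of unimodal clusters

**Proposition 4.** *Over radially symmetric, radially non-increasing densities $f$ with compact support, and over $\kappa>0$, the infimum of $r_a/(w^2\ell)^{1/3}$ is zero.*

All proofs are given in the Appendix.

## Discussion

Let $r_{.95}$ be the radius containing 95% of a cluster. The lower bounds for $r_a/r_{.95}$ tabulated in (3) range from about 0.5 to 1.3. By Theorem 3(c), no positive bound of this form holds for all convex shapes, and none holds for $r_a/\sqrt A$ either. Yet $r_a/w\to\infty$ along every sequence of log-concave clusters with $\ell/w\to\infty$. Without information on shape, $r_a$ therefore estimates neither length, nor width, nor area to within a constant factor.

The identifiability problem raised in (3) can be extreme. For rectangles with $\ell^{-2}\ll\kappa\ll(w^2\ell)^{-2/3}$, Theorem 3(c) gives $r_a\sim(\pi\kappa)^{-1/2}$. To leading order, the reported size then depends only on the intensity.

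The sharp constants are asymptotic. They concern $w\ll\ell$ and $\kappa\ell^2\gg1$, as for crossing filaments, or for rods holding a small fraction of the molecules. We have not evaluated $c$ and $C$, and we leave open whether the error term in Theorem 3(b) can be dropped. Sampling error in the empirical $L$-function is not addressed.

## Appendix

### Normalization

Unless stated otherwise, $f$ is log-concave, the unit of length is chosen so that $\ell=1$, and $b=1/(\pi\kappa)$.

Write $X-X'=(U,wV)$. The density $q$ of $(U,V)$ is the autocorrelation of $\tilde f(x,y)=wf(x,wy)$. The density of $U$ is $k=1-\omega$, the autocorrelation of $p$. Both are continuous and even, and
$$q\le q(0,0)=1,\qquad k\le k(0)=1.$$
Both are log-concave, since marginals and convolutions preserve log-concavity (8).

We use the following result (9, Theorem 5 in the arXiv version). In each fixed dimension, the upper semicontinuous log-concave densities $\varphi$ with mean zero and identity covariance satisfy $\varphi(z)\le Ce^{-c|z|}$, and $\inf_\varphi\varphi(z)>0$ for each $|z|\le1/4$.

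In dimension one, this and $k(0)=1$ give $\operatorname{Var}U\asymp1$. Since $U$ and $V$ are uncorrelated, $q(0,0)=1$ then gives $\operatorname{Var}V\asymp1$. By log-concavity, a lower bound at the vertices of a rectangle holds inside it. Hence there is an absolute $a\in(0,1/4)$ such that
$$q\ge a\ \text{ on }[-a,a]^2,\qquad q(x,y)\le Ce^{-c(|x|+|y|)},\qquad w\le C. \tag{3}$$
The last bound follows from $w^2\operatorname{Var}V\le\operatorname{Var}U$. Finally, put
$$m=\int y^2q(0,y)\,dy\le C.$$

### Preliminary lemmas

**Lemma 1.** *The function $\omega$ is non-decreasing on $[0,\infty)$, $\omega(1)\ge1/2$, and:*

*(i) $\omega(s)-\omega(r)\le2(s-r)/(1-2s)$ for $0\le r\le s<1/2$;*

*(ii) $\omega(r)\le4r$ and $\omega(2r)\le4\omega(r)$ for all $r\ge0$, and $\omega(r)\ge r^2/8$ for $0\le r\le1$;*

*(iii) $\omega(r)/r\le8\,\omega(s)/s$ for $0<r\le s\le1$.*

*Proof.* The function $k$ is non-increasing on $[0,\infty)$, with integral $1/2$ there. So $k(1)\le1/2$, and $k$ is positive and locally Lipschitz on $[0,1/2)$.

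At a point $x<1/2$ where $\lambda=-k'(x)/k(x)>0$, log-concavity gives $k(x+t)\le k(x)e^{-\lambda t}$. Thus $1/2\le x+k(x)/\lambda$. Hence $-k'(x)\le2/(1-2x)$, which proves (i).

Part (i) gives $\omega(r)\le4r$ for $r\le1/4$, and $\omega\le1$ covers larger $r$. The triangle inequality in $L^2$ gives $\omega(nr)\le n^2\omega(r)$ for positive integers $n$. Taking $n=2$, and then $n=\lceil1/r\rceil\le2/r$, completes (ii).

If $\omega(s)\ge1/2$, then (iii) follows from $\omega(r)\le4r$. Otherwise, convexity of $-\log k$ gives
$$\omega(r)\le-\log k(r)\le-(r/s)\log k(s)\le2(r/s)\,\omega(s).\qquad\square$$

Put $Y(r)=(L(r)-r)/b$ and $\Delta=1-Y$. Then $r_a$ minimizes $\Delta$, and Eq. 1 reads
$$2rY+bY^2=H. \tag{4}$$
Define
$$\delta(r)=\int_0^1\omega(rs)\,ds,\qquad \Psi(r)=\omega(r)+\frac{w^2}{r^2}+\frac br .$$

**Lemma 2.** *For all $r>0$,*
$$c\min(1,\Psi(r))\le\Delta(r)\le C\Psi(r). \tag{5}$$
*For $0<r\le a/2$,*
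$$\Delta(r)=\delta(r)+\frac{mw^2}{2r^2}+\frac b{2r}+O\Big(\Big(r+\frac{w^2}{r^2}+\frac br\Big)^2\Big). \tag{6}$$

*Proof.* Since $\mathsf P(|U|\le r)=2r(1-\delta(r))$, Eq. 4 gives the exact decomposition
$$\Delta=\delta+\tau+\frac{bY^2}{2r},\qquad \tau(r)=\frac{\mathsf P(|U|\le r)-H(r)}{2r}.$$
All three terms are non-negative, so $0\le Y\le1$. By Lemma 1,
$$\omega(r)/8\le\omega(r/2)/2\le\delta(r)\le\omega(r).$$

For $y\neq0$, let $\bar q(y)$ be the average of $q(x,y)$ over $\sqrt{(r^2-w^2y^2)_+}<|x|\le r$. With $\chi(u)=1-\sqrt{(1-u)_+}$, we have
$$\tau(r)=\int\chi(w^2y^2/r^2)\,\bar q(y)\,dy .$$
For $u\ge0$,
$$\tfrac12\min(u,1)\le\chi(u)\le u,\qquad |\chi(u)-u/2|\le u^2/2.$$
By Eq. 3, it follows that $\tau\le Cw^2/r^2$ for all $r$, and $\tau\ge c\min(1,w^2/r^2)$ for $r\le a$. For $r\ge a$ we have $\delta\ge a^2/64$. Considering $Y\le1/2$ and $Y>1/2$ separately gives $\Delta\ge\min(1/2,\,b/(8r))$. These estimates prove Eq. 5.

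Now let $\varepsilon=r/a\le1/2$ and $|x|\le r$. Apply log-concavity to the convex combinations
$$(x,y)=(1-\varepsilon)\Big(0,\frac y{1-\varepsilon}\Big)+\varepsilon\Big(\frac x\varepsilon,0\Big),$$
$$(0,(1-\varepsilon)y)=(1-\varepsilon)(x,y)+\varepsilon\Big(-\frac{(1-\varepsilon)x}\varepsilon,0\Big).$$
Using $q\le1$ and Eq. 3, we obtain
$$a^\varepsilon q\big(0,y/(1-\varepsilon)\big)\le q(x,y)\le a^{-\varepsilon}q\big(0,(1-\varepsilon)y\big).$$
So $\int y^2\bar q$ lies between $a^\varepsilon(1-\varepsilon)^3m$ and $a^{-\varepsilon}(1-\varepsilon)^{-3}m$, and therefore equals $m+O(r)$. Since $\int y^4\bar q\le C$,
$$\tau=\frac{w^2}{2r^2}\big(m+O(r)\big)+O(w^4/r^4).$$
Also $0\le1-Y^2\le2\Delta\le C(r+w^2/r^2+b/r)$. This proves Eq. 6. $\square$

**Lemma 3.** *We have $m\ge18/125$, with equality for the comet.*

*Proof.* Every density $g$ on the line with finite variance satisfies
$$\operatorname{Var}(g)\Big(\int g^2\Big)^2\ge\frac9{125},$$
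with equality for translates and dilates of $g_0=\frac34(1-y^2)_+$. This is due to Hodges and Lehmann (10). To recall the argument, normalize $g$ to mean $0$ and variance $1/5$. Then $\int gg_0\ge\frac34\int(1-y^2)g=\frac35=\int g_0^2$, and Cauchy–Schwarz gives $\int g^2\ge3/5$.

Where $p(x)>0$, let $\sigma^2(x)$ and $J(x)$ be the variance and the squared $L^2$ norm of the density $\tilde f(x,\cdot)/p(x)$. Then
$$m=\iiint(y-y')^2\tilde f(x,y)\tilde f(x,y')\,dy\,dy'dx=2\int p^2\sigma^2\ge\frac{18}{125}\int p^2J^{-2}.$$
Now $\int p^2=1$ and $\int p^2J=q(0,0)=1$, so Jensen's inequality gives $\int p^2J^{-2}\ge1$. For the comet, every cross-section is parabolic and $J\equiv1$. $\square$

### Proof of Theorem 1

Since $k,q\le1$, we have $H(r)\le\min(1,2r,\pi r^2/w)$. Eq. 3 gives $H(1)\ge c$. Hence, by Eq. 4,
$$\frac c{\sqrt{1+b}}\le Y(1)\le Y(r_a)\le\min\Big(\frac1{2r_a},\ \frac{\pi r_a}{2w},\ \sqrt{\frac{2r_a}b}\Big). \tag{7}$$

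**(a)** Here $b\le1$. Eq. 2 has a unique root, because its left side increases continuously from $0$ to $1$ and its right side decreases strictly from $\infty$ to $0$. We claim that
$$c(w^{2/3}+b^{1/2})\le r_0\le C(w^{1/2}+b^{1/3}). \tag{8}$$
The lower bound follows from $\omega(r_0)\le4r_0$. If $r_0\le1$, the upper bound follows from $\omega(r_0)\ge r_0^2/8$. If $r_0>1$, then $\omega(r_0)\ge1/2$ gives $r_0\le C(w+b)$, which suffices because $w,b\le C$.

Let $\eta>0$ be a small absolute constant. By Eq. 7, $c(w+b)\le r_a\le C$. So if $w+b\ge\eta$, then $r_a\asymp1\asymp r_0$.

Suppose $w+b<\eta$. Then $r_0$ is small by Eq. 8, and $\Delta(r_a)\le\Delta(r_0)\le C\omega(r_0)\le4Cr_0$. For $\eta$ small enough, Eq. 5 therefore gives an absolute $C_1$ with
$$\Psi(r_a)\le C_1\omega(r_0)<1/2 .$$
In particular $r_a<1$. If $r_a\le r_0$, Eq. 2 gives $\Psi(r_a)\ge(r_0/r_a)\,\omega(r_0)$. If $r_a\ge r_0$, Lemma 1(iii) gives $\Psi(r_a)\ge r_a\omega(r_0)/(8r_0)$. Thus $r_0/C_1\le r_a\le8C_1r_0$.

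The stated bounds now follow from Eq. 8. On $[0,C]$ we have $\omega(r)\asymp r$ for rectangles and comets, and $\omega(r)\asymp r^2$ for Gaussians. By Eq. 2, rectangles and comets attain the lower order in Eq. 8, and Gaussians attain the upper order.

**(b)** Here $b>1$, and Eq. 7 gives $r_a\ge c$. By Eq. 3, we can choose $s=C\log(eb)\ge1$ so that $1-H(s)<1/(5b)$.

The function $\phi(r)=\sqrt{r^2+b}-r$ dominates $L(r)-r$, and $-\phi'(r)\ge b/(2(r^2+b))$. Hence
$$\phi(s)-(L(s)-s)\le\frac{b(1-H(s))}{2s}<\frac1{10s}\le\frac{sb}{2(4s^2+b)}\le\phi(s)-\phi(2s).$$
So $L(s)-s>\phi(2s)\ge L(r)-r$ for all $r\ge2s$, and $r_a<2s$.

For a rectangle, $L(r)-r=\phi(r)$ beyond the diameter, so $r_a\le\sqrt2$. For a comet, $1-H(r)\ge\mathsf P(|U|>r)=e^{-2r}$, while
$$\sqrt{bH(r_a)}\ge L(r_a)-r_a\ge L(s)-s\ge\sqrt{bH(s)}-s .$$
Thus $e^{-2r_a}\le Cs/\sqrt b$. Together with $r_a\ge c$, this gives $r_a\ge c\log(eb)$.

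The final assertion of the theorem follows from (a), (b) and $w\le C$. $\square$

### Proof of Theorem 2

We first record an elementary inequality. For $\alpha_1,\alpha_2>0$ and $\alpha_3\ge0$, let
$$F(r)=\alpha_1r+\frac{\alpha_2}{2r^2}+\frac{\alpha_3}{2r},$$
and let $t>0$ solve $\alpha_1t^3=\alpha_2+\alpha_3t/2$. Substituting for $\alpha_1$ gives
$$F(r)-F(t)=(r-t)^2\Big[\frac{\alpha_2(2r+t)}{2r^2t^3}+\frac{\alpha_3}{2rt^2}\Big]\ge\frac{\alpha_1(r-t)^2}r. \tag{9}$$

Take $(\alpha_1,\alpha_2,\alpha_3)=(1,\frac{18}{125}w^2,b)$, so that $t=R\asymp w^{2/3}+b^{1/2}$. We may assume that $R$ is below a small absolute constant, since otherwise the lower bound is trivial for large $C$. Then $b\le1$, and Theorem 1 gives $r_a\ge cR$.

Suppose $r_a<R$. The error in Eq. 6 is $O(R^2)$ at both $r_a$ and $R$. By Lemma 1(i),
$$\delta(R)-\delta(r_a)\le\frac{R-r_a}{1-2R}=R-r_a+O(R^2).$$
Using Lemma 3 and $R^{-2}-r_a^{-2}<0$, we obtain
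$$0\le\Delta(R)-\Delta(r_a)\le F(R)-F(r_a)+O(R^2).$$
Eq. 9 now gives $(R-r_a)^2\le CR^3$, which is the lower bound.

For the comet, $r_a\asymp R$ by the proof of Theorem 1(a). Also $\delta(r)=r+O(r^2)$ and $m=18/125$. Thus $\Delta=F+O(R^2)$ at both $r_a$ and $R$, and so $F(r_a)-F(R)\le CR^2$. Eq. 9 gives $|r_a-R|\le CR^{3/2}$. $\square$

### Proof of Theorem 3

Part (b) rests on the following inequality, which says that a concave profile with blunt ends must also be thick.

**Lemma 4.** *Let $g$ be continuous, non-negative and concave on a compact interval, with end values $g_0,g_1$. Put $M=(g_0^2+g_1^2)/2$. Then $\int g^4\ge M\int g^2$.*

*Proof.* We may assume that the interval is $[0,1]$ and that $g\not\equiv0$. Write $g=\lambda+\xi$, where $\lambda(s)=(1-s)g_0+sg_1$. Direct integration gives $\int\lambda^3=M\int\lambda$.

The function $\xi\ge0$ is concave and vanishes at both ends, so $\xi(s)/(1-s)$ is non-decreasing. Chebyshev's integral inequality for the probability measure $2(1-s)\,ds$ gives $\int s^2\xi\ge\frac16\int\xi$. Symmetrically, $\int(1-s)^2\xi\ge\frac16\int\xi$. Since $\lambda^2\ge(1-s)^2g_0^2+s^2g_1^2$,
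$$\int g^3\ge\int\lambda^3+3\int\lambda^2\xi\ge M\int g.$$
Finally, $\int g^4\int g\ge\int g^3\int g^2$ by Hölder's inequality. $\square$

**Part (b).** The profile $p$ is concave on its support, say $[0,E]$. Since $\int p=\int p^2=1$, Cauchy–Schwarz gives $E\ge1$, and concavity gives $\max p\le2/E\le2$. In the original units, $E\ge1$ implies $\ell\le D$, so $w^2\ell=A^2/\ell\ge A^2/D$.

The density $\tilde f$ equals $1$ on a convex body with vertical chords of length $p(x)$. The formula $m=2\int p^2\sigma^2$ therefore gives $6m=\int p^4$. We claim that
$$\omega'(x)\le6m+C\sqrt x\qquad\text{for almost every }x\in(0,1/256). \tag{10}$$

Let $\nu$ be the distributional derivative of $p$ on the whole line. It is a signed measure of total variation at most $4$. As $\omega''$ is the autocorrelation of $\nu$ and $\omega'$ is odd, for almost every $x>0$ we have
$$\omega'(x)=\tfrac12(\nu\otimes\nu)\{(s,s'):|s-s'|\le x\}.$$

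Put $\eta=\sqrt x$. Concavity gives $-2/(E-s)\le p'(s)\le2/s$. So $\nu$ has density bounded by $2/\eta$ on $(\eta,E-\eta)$, and pairs with a point in this interval contribute at most $16x/\eta$. The same slope bounds give
$$|\nu|([0,\eta])\le p(\eta)+6\eta,\qquad|\nu|([E-\eta,E])\le p(E-\eta)+6\eta .$$
These two end intervals are more than $x$ apart. Applying Lemma 4 on $[\eta,E-\eta]$, we get
$$\omega'(x)\le\frac{p(\eta)^2+p(E-\eta)^2}2+C\eta\le\frac{\int p^4}{1-8\eta}+C\eta .$$
This proves Eq. 10.

As before, we may assume that $R_c$ is small and that $r_a<R_c$. Theorem 1 then forces $b\le CR_c^2$ and $r_a\ge cR_c$. By Eq. 10,
$$\delta(R_c)-\delta(r_a)\le\big(3m+C\sqrt{R_c}\big)(R_c-r_a).$$
Take $(\alpha_1,\alpha_2,\alpha_3)=(3m,mw^2,0)$, so that $t=R_c$. The term $b/(2r)$ in Eq. 6 is decreasing, so Eqs. 6 and 9 give
$$0\le\Delta(R_c)-\Delta(r_a)\le-\frac{3m(R_c-r_a)^2}{R_c}+C\sqrt{R_c}\,(R_c-r_a)+CR_c^2 .$$
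Since $m\ge18/125$, it follows that $R_c-r_a\le CR_c^{3/2}$.

**Part (c).** For rectangles, $m=1/6$ and $\delta(r)=r/2$ for $r\le1$. Theorem 1 gives $r_a\asymp T$. Take $(\alpha_1,\alpha_2,\alpha_3)=(\frac12,\frac16w^2,b)$, so that $t=T$. Then $\Delta=F+O(T^2)$ at both $r_a$ and $T$, and Eq. 9 gives $|r_a-T|\le CT^{3/2}$.

**Part (a).** We now choose the unit of length so that $r_a=1$, and suppose for a contradiction that $AB\ge8$.

Let $\Omega$ be the body and $\Gamma(z)=\operatorname{area}(\Omega\cap(\Omega+z))$ its covariogram (11). The density of $X-X'$ is the continuous function $\Gamma/A^2$. As observed in (3), stationarity at $r_a$ means $H'(r_a)^2=4\pi\kappa\,(H(r_a)-r_aH'(r_a))$. Hence
$$G:=A^2\big(H'(1)-H(1)\big)=\int_{|z|=1}\Gamma\,ds-\int_{|z|\le1}\Gamma\,dz\le0.$$
We will show that $G>0$.

The difference body $\Omega-\Omega$ contains the disk of radius $B$. For $0<|z|\le B$, write $Bz/|z|=P-Q$ with $P,Q\in\Omega$. Then $\Omega\cap(\Omega+z)$ contains $(1-|z|/B)\Omega+(|z|/B)P$, so
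$$\Gamma(z)\ge A(1-|z|/B)^2. \tag{11}$$

Suppose first that $B>2$. For a unit vector $\theta$, $\Gamma(s\theta)$ is the integral of $(\text{chord length}-s)_+$ over the lines parallel to $\theta$. It is therefore convex in $s\ge0$, and $\int_0^1s\Gamma(s\theta)\,ds\le A/6+\Gamma(\theta)/3$. Eq. 11 gives $\Gamma(\theta)>A/4$, so
$$G\ge\int\big(\tfrac23\Gamma(\theta)-\tfrac16A\big)\,d\theta>0.$$

Now let $B\le2$, and place $\Omega$ in a horizontal strip of height $B$. The overlap of two intervals is 1-Lipschitz in their relative shift. Integrating over horizontal chords shows that $x\mapsto\Gamma(x,u)$ is Lipschitz with constant $\Lambda=(B-|u|)_+$. For $|u|<1$, put $t=\sqrt{1-u^2}$ and $\Sigma=\Gamma(t,u)+\Gamma(-t,u)$. Then
$$\int_{-t}^t\Gamma(x,u)\,dx\le t\Sigma+\Lambda t^2,\qquad\Sigma\ge2\Gamma(0,u)-2\Lambda t .$$
On the unit circle $ds=du/t$, and $1/t-t=u^2/t$. Therefore
$$G=\int_{-1}^1\Big[\frac\Sigma t-\int_{-t}^t\Gamma(x,u)\,dx\Big]du\ge\int_{-1}^1\Big[\frac{2u^2}t\Gamma(0,u)-(1+u^2)\Lambda\Big]du.$$
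By Eq. 11 and $A\ge8/B$,
$$G\ge\int_0^{\min(1,B)}\Big[\frac{32u^2}{Bt}\Big(1-\frac uB\Big)^2-2(1+u^2)(B-u)\Big]du .$$

If $B\le1$, the bound $1/t\ge1+u^2/2$ gives
$$G\ge\frac{16}{15}B^2\Big(1+\frac{B^2}7\Big)-B^2-\frac{B^4}6=\frac{B^2}{15}-\frac{B^4}{70}>0.$$

If $B=1+s$ with $0\le s\le1$, we use $\int_0^1u^j/t\,du=\pi/4,\ 2/3,\ 3\pi/16$ for $j=2,3,4$. This gives
$$\begin{aligned}B^3G&\ge8\pi B^2-\tfrac{128}3B+6\pi-\tfrac83B^4+\tfrac32B^3\\&=\big(14\pi-\tfrac{263}6\big)+\big(16\pi-\tfrac{293}6\big)s+\big(8\pi-\tfrac{23}2\big)s^2-\tfrac{55}6s^3-\tfrac83s^4 .\end{aligned}$$
The first two coefficients are positive, and $8\pi-\frac{23}2>\frac{55}6+\frac83$. So $G>0$ in every case, a contradiction. $\square$

### Proof of Proposition 4

We do not normalize $\ell$ here. For small $\eta>0$, put mass $\eta^{1/4}$ uniformly on the disk of radius $\eta$, and the remaining mass uniformly on the concentric unit disk. Then $\int f^2\asymp\eta^{-3/2}$ and $\int p^2\asymp\eta^{-1/2}$. Hence $\ell\asymp\eta^{1/2}$, $w\asymp\eta$ and $(w^2\ell)^{1/3}\asymp\eta^{5/6}$.

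A pair with at least one point from the second component is within distance $r$ with probability at most $\min(1,r^2)\le r$. So $H(r)\le\eta^{1/2}+r$, while $H(2\eta)\ge\eta^{1/2}$. By Eq. 4,
$$Y(r)\le\tfrac16\eta^{-1/2}+\tfrac12\quad\text{for all }r\ge3\eta\text{ and all }\kappa,\qquad\lim_{\kappa\to\infty}Y(2\eta)\ge\tfrac14\eta^{-1/2}.$$
For $\eta<1/36$ and $\kappa$ large enough, it follows that $r_a<3\eta$. Thus $r_a/(w^2\ell)^{1/3}\le C\eta^{1/6}$, which tends to zero with $\eta$. $\square$
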